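\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{url}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\HH}{\textup{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title[Gaussian Free Fields with Prescribed Fourier Modes]{Gaussian Free Fields with Prescribed Fourier Modes via Random Matrices}
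\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For every sequence $(c_j)_{j\geq1}$ of nonnegative numbers we construct a Hermitian random matrix whose corner process fluctuates as a Gaussian Free Field with the variance of its $j$-th Fourier mode multiplied by $c_j$. The matrix has dependent entries and is an explicit small perturbation of a complex Wigner matrix with finite moments. This extends a theorem of Raposo from two modes to all of them. We then fix the laws of the entries and require only that any $d\geq 2$ entries be independent. Among centered fields with modes continuous in every $L^p$, Gaussian or not, we characterize all the limits that can occur. In particular, for $j\geq3$ the variance of the $j$-th mode is universal if and only if $d\geq 2j$. All limits are taken against polynomial test functions.
\end{abstract}

\maketitle

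\tableofcontents

\section{Introduction}
\subsection{Overview}
The eigenvalues of the nested corners of a Hermitian matrix define a stepped surface. Borodin \cite{Bo} proved that for Wigner matrices whose low moments match the Gaussian ensembles, this surface fluctuates as the Gaussian Free Field (GFF). For other entry laws the first two Fourier modes of the limit are rescaled, see \cite{Ka,LRS} for real symmetric matrices. Raposo \cite{Ra26} worked out the resulting two parameter family of fields in the complex case. He showed that it contains the conditioned GFF of standard Young tableaux \cite{Ra25} and the GFF with noise of domino tilings in a random environment \cite{BPZ}, and he proposed random matrices as a source of further relatives of the GFF.

Our aim is to determine how far this proposal goes. Theorem \ref{TheoremModel} replaces the two parameters of \cite[Theorem 1.4]{Ra26} by an arbitrary nonnegative sequence, with one parameter for each mode. In particular it gives a matrix model for the GFF conditioned on the vanishing of any set of modes. Some dependence between the entries is necessary for this: independent centered entries with bounded moments and average variance one cannot lower the variance of the fourth mode (Remark \ref{RemarkIndependent}). Theorem \ref{Theorem2} measures how much dependence is needed, by characterizing the sufficiently regular fields that arise when any $d$ entries are independent.

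For a single matrix, fluctuations different from those of Wigner matrices are known for variance profiles \cite{AZ} and for certain correlated entries \cite{SS}. These works compute the covariance of a given model, whereas we prescribe the field at all levels and look for the model. Sign matrices with $d$-wise independent entries were studied in \cite{SXT}, where it is observed that the low moments of their traces are those of a Wigner matrix. That observation is the easy implication of Theorem \ref{Theorem2}, and our contribution is the converse. We work throughout with complex Hermitian matrices.

\begin{definition}[\cite{Ra26}]\label{DefinitionWigner}
Let $a\geq0$ and $b\geq1$. An $(a,b)$-Wigner random matrix is a Hermitian array $M=(X_{u,v})_{u,v\geq1}$ whose entries with $u\leq v$ are independent and centered, with finite moments of all orders. The diagonal entries share one real law, the entries above the diagonal share one complex law, and
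\begin{equation*}
\E[X_{1,1}^2]=a,\qquad \E[X_{1,2}^2]=0,\qquad \E|X_{1,2}|^2=1,\qquad \E|X_{1,2}|^4=b.
\end{equation*}
\end{definition}

Our model corrects each column of $M$ by sums over paths. For $j\geq3$ and $u<v$ let
\begin{equation*}
P_j(u,v):=\sum X_{u,i_2}X_{i_2,i_3}\cdots X_{i_{j-1},v},\qquad L_j(v):=\sum_{u<v}X_{v,u}P_j(u,v),
\end{equation*}
where the first sum runs over $i_2,\dots,i_{j-1}<v$ such that $u,i_2,\dots,i_{j-1}$ are distinct. Thus $L_j(v)$ is a sum over the oriented cycles of length $j$ with largest vertex $v$. It is real, because reversing a cycle conjugates its term.

\begin{definition}\label{DefinitionModel}
Let $\cc=(c_j)_{j\geq1}$ be a sequence of nonnegative numbers and let $M$ be a $(c_1,c_2+1)$-Wigner random matrix. The $\cc$-Wigner random matrix $M^{\cc}$ is the Hermitian array with the same diagonal as $M$ and with entries
\begin{equation*}
X^{\cc}_{u,v}:=X_{u,v}+\sum_{j\geq3}\omega_j(v)P_j(u,v)L_j(v)\quad\text{for }u<v,
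\end{equation*}
where
\begin{equation*}
\omega_j(v):=\frac{\sqrt{c_j}-1}{2v^{j-1}}\,\mathbf{1}\big(j+c_j\leq\sqrt{\ln v}\big).
\end{equation*}
\end{definition}

The indicator switches the modes on gradually, so that no growth condition on $\cc$ is needed. We write $A_m$ for the $m\times m$ upper left corner of a matrix $A$. Note that $M^{\cc}_m$ is a function of $M_m$.

\begin{example}
If $c_j=1$ for all $j\geq3$, then $M^{\cc}=M$. For $\cc=(0,0,0,1,1,\dots)$ we may take $M$ with zero diagonal and with entries uniform on the unit circle. Then for all large $v$ the part $y$ of the $v$-th column above the diagonal is replaced by
\begin{equation*}
y-\frac{y^*M_{v-1}y}{2v^2}\,M_{v-1}y.
\end{equation*}
\end{example}

The correction is too small to affect the law of large numbers.

\begin{lemma}\label{LemmaSemicircle}
For every $p<\infty$ we have $\|X^{\cc}_{u,v}-X_{u,v}\|_{L^p}\leq v^{-1/2+o(1)}$ as $v\to\infty$, uniformly in $u<v$. The empirical spectral distribution of $M^{\cc}_n/\sqrt n$ converges weakly in probability to the semicircle law on $[-2,2]$.
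\end{lemma}

We turn to the fluctuations. The height function $\HH(x,y)$ of a Hermitian matrix $A$ is the number of eigenvalues of $A_{\lfloor y\rfloor}$ in $(-\infty,x]$. By a \emph{field} we mean a formal series on the upper half plane
\begin{equation}\label{EqField}
\mathfrak{F}(\sqrt t e^{i\theta})=-\sum_{j\geq1}\frac{Y_j(t)}{\sqrt{\pi jt^j}}\sin(j\theta),\qquad 0<\theta<\pi,
\end{equation}
where the real random processes $Y_j$ are the \emph{modes} of $\mathfrak F$. We write $\mathfrak F(x,t)$ for (\ref{EqField}) at $x=2\sqrt t\cos\theta$.

\begin{definition}\label{DefinitionConvergence}
The height fluctuations converge to $\mathfrak F$ if, as $n\to\infty$,
\begin{equation*}
\sqrt\pi\int_{-\infty}^{\infty}x^k\big[\HH(\sqrt nx,nt)-\E\HH(\sqrt nx,nt)\big]dx\ \longrightarrow\ \int_{-2\sqrt t}^{2\sqrt t}x^k\,\mathfrak F(x,t)\,dx
\end{equation*}
jointly for any finite set of pairs $(k,t)$, both in distribution and in the sense of moments. The right side is integrated term by term, and only $Y_1(t),\dots,Y_{k+1}(t)$ contribute to it.
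\end{definition}

Let $B_1,B_2,\dots$ be independent standard Brownian motions, and let $\mathfrak C_{\cc}$ be the Gaussian field with modes $\sqrt{c_j}\,B_j(t^j)$. Its covariance kernel, also understood term by term, is
\begin{equation*}
-\frac1{2\pi}\ln\left|\frac{z-w}{z-\bar w}\right|+\sum_{j\geq1}\frac{(c_j-1)\min(|z|,|w|)^{2j}}{\pi j}\,\Im\Big(\frac1{z^j}\Big)\Im\Big(\frac1{w^j}\Big).
\end{equation*}

\begin{theorem}\label{TheoremModel}
For every sequence $\cc$ of nonnegative numbers, the height fluctuations of a $\cc$-Wigner random matrix converge to $\mathfrak C_{\cc}$.
\end{theorem}

For the sequence
\begin{equation*}
\cc^0:=(a,b-1,1,1,\dots)
\end{equation*}
the field $\mathfrak C_{\cc^0}$ is the field $\mathfrak C_{a,b}$ of \cite{Ra26}, and we recover \cite[Theorem 1.4]{Ra26}. The description of $\mathfrak C_{a,b}$ in \cite[Theorem 1.6]{Ra26} extends to $\mathfrak C_{\cc}$ by the same argument, applied to each mode.

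\begin{remark}
Let $G_j(t)=B_j(t^j)$ be the modes of the GFF and let $(\eta_j)_j$ be an independent copy of $(G_j)_j$. If $c_j\geq1$, then $\sqrt{c_j}G_j$ has the law of $G_j+\sqrt{c_j-1}\,\eta_j$. If $c_j<1$, put $R_j=G_j+\sqrt{c_j/(1-c_j)}\,\eta_j$. The process $G_j-(1-c_j)R_j$ is uncorrelated with $R_j$ and has covariance $c_j\min(s,t)^j$. Hence $\sqrt{c_j}G_j$ has the law of $G_j$ conditioned on $R_j\equiv0$. So each mode can be conditioned, partially conditioned or perturbed by noise, regardless of what is done to the others.
\end{remark}

Definition \ref{DefinitionModel} changes the laws of the entries slightly. Our second result keeps these laws exactly and weakens only the independence. Fix an $(a,b)$-Wigner random matrix $M$ and let $\PP_n$ be the law of $M_n$.

\begin{definition}
A probability measure $\QQ_n$ on $n\times n$ Hermitian matrices is a $d$-wise independent version of $\PP_n$ if every set of at most $d$ entries on or above the diagonal has the same joint law under $\QQ_n$ as under $\PP_n$.
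\end{definition}

For $n\times n$ matrices the levels are $0<t\leq1$. We call a field \emph{regular} if its modes are centered and $t\mapsto Y_j(t)$ is a continuous map from $(0,1]$ to $L^p$ for all $j$ and all $p<\infty$. A regular field need not be Gaussian, and its modes need not be independent. We denote by $W_j(t)$ the modes of $\mathfrak C_{a,b}$, and we assign to the modes the weights
\begin{equation*}
\wt(1)=\wt(2)=1,\qquad \wt(j)=j\quad\text{for }j\geq3.
\end{equation*}

\begin{theorem}\label{Theorem2}
Let $d\geq2$ and let $\mathfrak F$ be a regular field with modes $Y_j$. The following are equivalent.
\begin{enumerate}
\item There are $d$-wise independent versions $\QQ_n$ of $\PP_n$ whose height fluctuations converge to $\mathfrak F$.
\item For all $j_1,\dots,j_r$ with $\wt(j_1)+\dots+\wt(j_r)\leq d$ and all $t_1,\dots,t_r\in(0,1]$,
\begin{equation*}
\E\big[Y_{j_1}(t_1)\cdots Y_{j_r}(t_r)\big]=\E\big[W_{j_1}(t_1)\cdots W_{j_r}(t_r)\big].
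\end{equation*}
\end{enumerate}
If these hold and $1\leq K_n\to\infty$ is any given sequence, then $\QQ_n$ can be chosen with $K_n^{-1}\leq d\QQ_n/d\PP_n\leq K_n$.
\end{theorem}

Since $K_n$ may grow arbitrarily slowly, estimates that hold for Wigner matrices outside events of polynomially small probability carry over to these ensembles. For Gaussian fields the criterion takes a simple form, illustrated in Table \ref{TableOfBehaviors}.

\begin{corollary}\label{CorollaryGaussian}
Let $d\geq2$.
\begin{enumerate}
\item A regular Gaussian field is a limit for $d$-wise independent versions of $\PP_n$ if and only if $\Cov(Y_j(s),Y_k(t))=\Cov(W_j(s),W_k(t))$ for all $s,t$ whenever $\wt(j)+\wt(k)\leq d$.
\item The field $\mathfrak C_{\cc}$ is such a limit if and only if $c_1=a$, $c_2=b-1$ and $c_j=1$ for $3\leq j\leq d/2$.
\item Given positive integers $d_n$, the height fluctuations converge to $\mathfrak C_{a,b}$ for every sequence of $d_n$-wise independent versions of $\PP_n$ if and only if $d_n\to\infty$.
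\end{enumerate}
\end{corollary}

For instance, there are matrices with zero diagonal and $5$-wise independent entries, uniform on the unit circle, whose height fluctuations converge to the zero field. With $6$-wise independent entries this is impossible.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
Terms of $\cc$ that may differ from $1$ & Field $\mathfrak C_{\cc}$ & Possible $d$\\
\hline
None & GFF & All\\
\hline
$c_1,c_2$ & Fields of \cite{Ra26} & All\\
\hline
$c_1=\dots=c_k=0$, $k\geq3$ & First $k$ modes conditioned & $d\leq5$\\
\hline
$c_k<1$, $k\geq3$ & Mode $k$ (partially) conditioned & $d\leq2k-1$\\
\hline
$c_k>1$, $k\geq3$ & Noise added to mode $k$ & $d\leq2k-1$\\
\hline
$c_j=\lambda\neq1$ for all $j$ & $\sqrt\lambda$ times the GFF & $d\leq5$\\
\hline
\end{tabular}
\medskip
\caption{Some fields from Theorem \ref{TheoremModel}, and the $d$ for which they arise from $d$-wise independent entries with $a=c_1$ and $b=c_2+1$.}
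\label{TableOfBehaviors}
\end{table}

We prove Theorem \ref{TheoremModel} in Section \ref{section2} by counting walks. To leading order a centered trace is a linear combination of sums over cycles, and our correction multiplies the sum over cycles of length $j\geq3$ by $\sqrt{c_j}$. We prove Theorem \ref{Theorem2} in Section \ref{section3} by reweighting $\PP_n$ with a function of these cycle sums. The moment condition makes the reweighted law nearly $d$-wise independent, and a duality argument makes it exactly so.

\subsection{Acknowledgments}
Several tools used here are borrowed. The reduction to trees and unicyclic graphs is the method of \cite[Section 2.1]{AGZ} and \cite{Bo,Ra26}, and the link between Chebyshev polynomials and sums over paths and cycles is developed in \cite{FS,Ka}. The duality argument in Lemma \ref{LemmaTilt} adapts that of O'Donnell and Zhao \cite{OZ} on the discrete cube. For sums of random variables, the failure of the central limit theorem under $d$-wise independence is shown in \cite{Pr}, and the relation with the moment problem is used in \cite{BGP}.

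\section{Proof of Theorem \ref{TheoremModel}}\label{section2}

We first collect two moment estimates and a central limit theorem for cycle sums. We write $\|\cdot\|_p$ for the $L^p$ norm. Implicit constants may depend on $\cc$, on the laws of the entries and on fixed parameters such as $k$ and $p$. A binomial coefficient with a non-integer lower argument is zero. The entries on or above the diagonal are indexed by edges $e=\{u,v\}$. Loops are allowed and count as cycles of length one.

Let $F$ be a fixed nonempty graph without isolated vertices. For an injective labeling $\mathbf x$ of its vertices by integers, let $\Xi_{\mathbf x}$ be a product over the edges of $F$ of centered functions of the corresponding entries, with uniformly bounded variances. Two such products are orthogonal unless they involve the same entries. For a given $\mathbf x$ this happens for a bounded number of labelings, so for deterministic coefficients $\lambda_{\mathbf x}$,
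\begin{equation}\label{EqOrthogonal}
\Big\|\sum_{\mathbf x}\lambda_{\mathbf x}\Xi_{\mathbf x}\Big\|_2^2=O\Big(\sum_{\mathbf x}|\lambda_{\mathbf x}|^2\Big).
\end{equation}
To pass from $L^2$ to $L^p$ we use hypercontractivity in the following form.

\begin{lemma}[{\cite[Section 3]{MOO}}]\label{LemmaHyper}
Let $p\geq2$ and let $(\xi_e)_e$ be finitely many independent random variables. For each $e$ let $\mathcal V_e$ be a finite dimensional space of real functions of $\xi_e$, containing the constants, on which $\|g\|_p\leq\kappa\|g\|_2$. If $\Phi$ is a real linear combination of products $\prod_{e\in\mathcal E}g_e$ with $g_e\in\mathcal V_e$ and $|\mathcal E|\leq D$, then $\|\Phi\|_p\leq(2\kappa\sqrt{p-1})^D\|\Phi\|_2$.
\end{lemma}

Norms on a finite dimensional space are equivalent, and our entries have only two laws. So the lemma applies, with $\kappa$ independent of $e$, when $\mathcal V_e$ consists of the polynomials of bounded degree in $\Re X_e$ and $\Im X_e$.

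\begin{proof}[Proof of Lemma \ref{LemmaSemicircle}]
By orthogonality, $\|P_j(u,v)\|_2^2\leq v^{j-2}$ and $\|L_j(v)\|_2^2\leq2v^{j-1}$. For $j\leq\sqrt{\ln v}$, Lemma \ref{LemmaHyper} shows that the $L^{2p}$ norms are larger by a factor of at most $e^{O(j)}=v^{o(1)}$. The first claim follows from H\"older's inequality. It gives $n^{-2}\E\tr[(M_n^{\cc}-M_n)^2]\to0$. The second claim then follows from the Hoffman--Wielandt inequality and Wigner's theorem for $M$, see \cite[Chapter 2]{AGZ}.
\end{proof}

We define the cycle sums in the generality needed in Section \ref{section3}. A triple of functions $\phi=(\phi_1,\phi_2,\phi_3)$ is \emph{admissible} if $\phi_1(X_{1,1})$, $\phi_2(X_{1,2})$ and $\phi_3(X_{1,2})$ are centered with all moments finite, the first two are real with variances $a$ and $b-1$, and
\begin{equation*}
\E[\phi_3(X_{1,2})^2]=0,\qquad \E|\phi_3(X_{1,2})|^2=1.
\end{equation*}
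For $u<v$ put $U_{u,v}=\phi_3(X_{u,v})$ and $U_{v,u}=\bar U_{u,v}$. Let
\begin{gather*}
C_1^\phi(m):=\sum_{u\leq m}\phi_1(X_{u,u}),\qquad C_2^\phi(m):=2\sum_{u<v\leq m}\phi_2(X_{u,v}),\\
C_j^\phi(m):=\sum_{\substack{i_1,\dots,i_j\leq m\\ \text{distinct}}}U_{i_1,i_2}U_{i_2,i_3}\cdots U_{i_j,i_1}\quad\text{for }j\geq3,
\end{gather*}
and let $S_j^\phi(t):=C_j^\phi(\lfloor nt\rfloor)/\sqrt{jn^j}$ for $j\geq1$. We omit the superscript for the standard triple $(x,|x|^2-1,x)$. In that case
\begin{equation}\label{EqCL}
C_j(m)=j\sum_{v\leq m}L_j(v)\quad\text{for }j\geq3.
\end{equation}

\begin{lemma}\label{LemmaCLT}
Let $\phi$ be admissible and $0\leq\rho\leq1$. Let $M'$ be obtained from $M$ by independently keeping each entry $X_e$ with probability $\rho$ and resampling it otherwise, and let $S'$ be $S^\phi$ evaluated at $M'$. Then the joint moments and the finite dimensional distributions of $(S^\phi,S')$ converge to those of a Gaussian pair $(W,W')$, where $W'$ has the law of $W$ and
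\begin{equation*}
\Cov\big(W_j(s),W'_k(t)\big)=\mathbf 1(j=k)\,\rho^{\wt(j)}c_j^0\min(s,t)^j.
\end{equation*}
This remains true if each level $t\geq0$ is replaced by a sequence $t^{(n)}\to t$.
\end{lemma}

\begin{proof}
The counting is standard, see \cite{KL} for a recent version with one level. View each term of $C_j^\phi$ as a connected graph on $j$ vertices: a loop, an edge or a cycle. A joint moment of $r$ of our variables, with indices $j_1,\dots,j_r$, is a constant times $n^{-(j_1+\dots+j_r)/2}$ times a sum of bounded expectations indexed by $r$-tuples of such graphs. An expectation vanishes unless every edge that occurs belongs to at least two of the graphs. The same then holds for every vertex. Hence only the tuples in which every vertex belongs to exactly two graphs contribute to the limit.

In such a tuple, two adjacent edges of one graph must be shared with the same other graph. By connectedness the graphs split into pairs of equal graphs, and different pairs have no common vertex. This gives Wick's formula in the limit, and shows that different indices $j$ are uncorrelated.

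It remains to evaluate one pair. For $j\geq3$ there are $(1+o(1))(n\min(s,t))^j$ choices of the first term, and the same cycle can be read in $2j$ ways in the second term. The $j$ readings with the same orientation contribute $0$. The $j$ readings with the opposite orientation contribute $1$ each if both terms come from the same matrix, and $\rho^j$ each otherwise. For $j=1,2$ there are $j$ readings, which contribute $c_j^0$ or $\rho c_j^0$ each. This proves the convergence of moments, and a Gaussian law is determined by its moments.
\end{proof}

The main step is the following expansion. Put $\sigma_1=\sigma_2=1$ and $\sigma_j=\sqrt{c_j}$ for $j\geq3$.

\begin{lemma}\label{LemmaExpansion}
For fixed $k\geq1$ and $p\geq2$, as $m\to\infty$,
\begin{equation*}
\bigg\|\tr\big[(M^{\cc}_m)^k\big]-\E\tr\big[(M^{\cc}_m)^k\big]-\sum_{j=1}^k\binom{k}{\frac{k-j}2}m^{\frac{k-j}2}\sigma_jC_j(m)\bigg\|_p\leq m^{\frac{k-1}2+o(1)}.
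\end{equation*}
\end{lemma}

\begin{proof}
Let $J=\sqrt{\ln m}$. We use repeatedly that $(\ln m)^{O(J)}=m^{o(1)}$.

\smallskip
\emph{Step 1: expansion in walks.} For a walk $\ii=(i_0,\dots,i_\ell)$ put $X_{\ii}=X_{i_0,i_1}\cdots X_{i_{\ell-1},i_\ell}$. Each monomial of $P_j(u,v)L_j(v)$ equals $X_{\ii}$ for a walk of length $2j-1$. This walk follows a simple path of length $j-1$ from $u$ to $v$, and then goes once around a cycle of length $j$ through $v$. We call such a walk, or its reversal, a \emph{detour} of order $j$ with \emph{summit} $v$. No vertex of a detour is larger than its summit. We have
\begin{equation}\label{EqWalks}
\tr\big[(M^{\cc}_m)^k\big]=\sum_{\ii}\omega(\ii)X_{\ii}.
\end{equation}
Here $\ii$ runs over closed walks in $\{1,\dots,m\}$ equipped with a division into $k$ consecutive pieces, each piece being a single step or a detour of order at most $J$. The weight $\omega(\ii)$ is the product of the $\omega_j(v)$ over the detours. Such a walk has length at most $2kJ$ and traverses each edge at most $2k$ times. Therefore $\|X_{\ii}\|_2\leq e^{O(J)}=m^{o(1)}$.

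We call $\ii$ \emph{principal} in either of two cases:
\begin{itemize}
\item[(T)] its graph is a tree, and every edge is traversed exactly twice;
\item[(U)] its graph has exactly one cycle, the edges of the cycle are traversed exactly once, and the other edges exactly twice.
\end{itemize}

\smallskip
\emph{Step 2: the other walks contribute a variance of at most $m^{k-1+o(1)}$.} Let $\ii,\ii'$ be walks which are not principal and such that $X_{\ii}$ and $X_{\ii'}$ have nonzero covariance. Then they share an edge, and together they traverse every edge of their union $G$ at least twice. Let $G$ have $E$ edges and vertices $x_1<\dots<x_V$. Let $\tau_q$ be the sum of $j-1$ over the detours of both walks with summit $x_q$, where $j$ is the order of the detour, and let $\tau=\sum_q\tau_q$. The total length of the two walks is $2k+2\tau$. We claim that
\begin{equation}\label{EqVertices}
V\leq k+\tau-1.
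\end{equation}

If $G$ is a tree, each walk traverses each edge an even number of times. A shared edge is traversed at least four times, so $2k+2\tau\geq2E+2=2V$. Equality would make both walks of type (T). If $G$ is not a tree, then $2k+2\tau\geq2E\geq2V$. Equality would mean that $G$ has exactly one cycle and that every edge is traversed exactly twice in total. The edges off the cycle are bridges, so each walk traverses them an even number of times and they are not shared. Thus some edge of the cycle is traversed once by each walk. The edges that a closed walk traverses an odd number of times form a graph with even degrees. So each walk would traverse every edge of the cycle once, and both would be of type (U). This proves (\ref{EqVertices}).

The \emph{type} of a pair $(\ii,\ii')$ records the divisions into pieces and the ranks $q$ of the successive vertices $x_q$. There are $J^{O(J)}=m^{o(1)}$ types, and $|\omega(\ii)\omega(\ii')|\leq J^{2k}\prod_qx_q^{-\tau_q}$. For a fixed type we have $V\leq4kJ$ and
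\begin{equation}\label{EqPowerCounting}
\sum_{x_1<\dots<x_V\leq m}\ \prod_{q}x_q^{-\tau_q}\leq(1+\ln m)^V\max_{1\leq x_1\leq\dots\leq x_V\leq m}\ \prod_qx_q^{1-\tau_q}.
\end{equation}
The logarithm of the last product is linear in the $\ln x_q$. So the maximum is attained at a point with $x_1=\dots=x_h=1$ and $x_{h+1}=\dots=x_V=m$, for some $0\leq h\leq V$. Its value there is $m^{e_h}$, where
\begin{equation*}
e_h=V-h-\sum_{q>h}\tau_q.
\end{equation*}

Call the $h$ vertices of smallest rank \emph{low}. If no summit is low, then $e_h\leq V-\tau\leq k-1$ by (\ref{EqVertices}). Suppose that some summit is low. Since $G$ is connected, at least $V-h$ edges have an endpoint which is not low, and each of them is traversed at least twice. A detour with a low summit uses none of these edges. There are at most $2k-1$ other pieces, and their total length is at most $2k-1+2\sum_{q>h}\tau_q$. Hence $2e_h\leq2k-1$, and again $e_h\leq k-1$. So (\ref{EqPowerCounting}) is at most $m^{k-1+o(1)}$, and summing over the types completes this step.

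\smallskip
\emph{Step 3: principal walks without detours.} We group these walks by their shape, that is, up to injective relabeling of the vertices. The number of shapes is bounded. An edge $e$ which is traversed twice is traversed once in each direction, so it contributes $|X_e|^2=1+D_e$ with $D_e$ centered. We expand the product of these factors. If a shape has $V$ vertices and the centered factors of a term touch $V'\geq1$ of them, then by (\ref{EqOrthogonal}) the sum of this term over all labelings has variance $O(m^{2V-V'})$.

In case (T), $k$ is even and $2V=k+2$. The term with no factor $D_e$ is deterministic. Terms with two or more such factors have $V'\geq3$ and variance $O(m^{k-1})$. A term with one such factor sums to $m^{k/2-1}(1+O(1/m))C_2(m)$, with a deterministic factor $1+O(1/m)$. The shapes are the plane rooted trees with $k/2$ edges, so the number of these terms is
\begin{equation*}
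\frac k2\cdot\frac1{k/2+1}\binom k{k/2}=\binom k{\frac{k-2}2}.
\end{equation*}

In case (U), the cycle has length $j=1$ or $j\geq3$. There are $r=(k-j)/2$ other edges, and $2V=k+j$. Terms containing some $D_e$ have $V'\geq j+1$ and variance $O(m^{k-1})$. The remaining term sums to $m^r(1+O(1/m))C_j(m)$. By Catalan's convolution formula \cite{Re}, the number of sequences of $j$ plane rooted trees with $r$ edges in total is
\begin{equation}\label{EqForests}
\frac{j}{2r+j}\binom{2r+j}{r}=\frac jk\binom kr.
\end{equation}
A shape with one of its $j$ cycle steps marked corresponds bijectively to the position of that step in $\{1,\dots,k\}$ together with the sequence of $j$ trees visited cyclically after it. So there are $\binom kr$ shapes.

Since $\|C_j(m)\|_2=O(m^{j/2})$, the centered contribution of the walks in this step is
\begin{equation}\label{EqNoDetour}
\sum_{j=1}^k\binom k{\frac{k-j}2}m^{\frac{k-j}2}C_j(m),
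\end{equation}
up to an error of variance $O(m^{k-1})$.

\smallskip
\emph{Step 4: principal walks with detours.} Every detour goes around a cycle. So such a walk is of type (U), it has exactly one detour, and its cycle is the cycle of that detour. The detour has $k$ possible positions and two possible directions. Rotating the walk preserves its term in (\ref{EqWalks}), and reversing it conjugates the term. We may therefore assume that the detour is the first piece and ends at its summit, provided we multiply the real part of the result by $2k$.

Let the detour have order $j$ and go from $u$ to $v$. Removing the $j$ steps of its cycle leaves a closed walk which traverses each edge of a tree twice. This tree meets the cycle only at $v$, since otherwise there would be a second cycle. The walk on the tree starts with the simple path from $u$ to $v$. Its remaining $k-1$ steps return along this path and explore a plane rooted tree at each of the $j$ vertices of the path. These trees have $r=(k-j)/2$ edges in total. In particular $j\leq k$, and the number of shapes is (\ref{EqForests}). In each shape the labels are distinct, and the only other constraints are the following: the $j-1$ further vertices of the cycle and the $j-1$ further vertices of the path are smaller than $v$, while $v$ and the $r$ remaining vertices are at most $m$.

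We again expand $\prod_e(1+D_e)$. Consider a term whose factors $D_e$ touch $q_1\leq j-1$ vertices of the path other than $v$, and $q_2$ of the $r$ remaining vertices. We sum first over the labels of the vertices touched by no centered factor, and then apply (\ref{EqOrthogonal}). This bounds the variance by a constant times
\begin{equation*}
\sum_{v\leq m}v^{j-1+q_1}m^{q_2}\big(v^{-(j-1)}v^{j-1-q_1}m^{r-q_2}\big)^2=m^{2r-q_2}\sum_{v\leq m}v^{j-1-q_1}\leq m^{k-q_1-q_2}.
\end{equation*}
So every term containing some $D_e$ has variance $O(m^{k-1})$.

In the remaining term, once the cycle is fixed there are $v^{j-1}m^r(1+O(1/v))$ labelings of the other vertices, and this number depends only on $v$ and $m$. The indicator in $\omega_j(v)$ equals $1$ for all but finitely many $v$. Hence this term sums to
\begin{equation*}
m^r\sum_{v\leq m}\Big(\frac{\sqrt{c_j}-1}2+O(1/v)\Big)L_j(v),
\end{equation*}
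with deterministic coefficients. By (\ref{EqOrthogonal}), the part coming from $O(1/v)$ has variance $O(m^{2r}\sum_{v\leq m}v^{j-3})=O(m^{k-2})$. We multiply the main part by $2k$ and by (\ref{EqForests}), and use (\ref{EqCL}). Up to an error of variance $O(m^{k-1})$, the principal walks with a detour of order $j$ contribute
\begin{equation*}
(\sqrt{c_j}-1)\binom krm^rC_j(m).
\end{equation*}
Adding these contributions to (\ref{EqNoDetour}) proves the lemma for $p=2$.

Finally, the random variable in the statement is a real polynomial in the real and imaginary parts of the entries. Each of its monomials involves at most $2kJ$ entries and has degree at most $2k$ in each entry. By Lemma \ref{LemmaHyper}, its $L^p$ norm exceeds its $L^2$ norm by a factor of at most $e^{O(J)}=m^{o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TheoremModel}]
For $j\geq1$ let $Q_{j,t}$ be the rescaled Chebyshev polynomial defined by $Q_{j,t}(z+t/z)=z^j+(t/z)^j$. For a Hermitian random matrix $A$ whose entries have finite moments, put
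\begin{equation*}
Z_j(t):=\frac1{\sqrt j}\Big(\tr Q_{j,t}\big(A_{\lfloor nt\rfloor}/\sqrt n\big)-\E\tr Q_{j,t}\big(A_{\lfloor nt\rfloor}/\sqrt n\big)\Big).
\end{equation*}
Integration by parts gives
\begin{equation*}
\sqrt\pi\int_{-\infty}^\infty Q_{j,t}'(x)\big[\HH(\sqrt nx,nt)-\E\HH(\sqrt nx,nt)\big]dx=-\sqrt{\pi j}\,Z_j(t).
\end{equation*}
On the other hand $Q_{j,t}(2\sqrt t\cos\theta)=2t^{j/2}\cos(j\theta)$, so every field satisfies
\begin{equation*}
\int_{-2\sqrt t}^{2\sqrt t}Q_{j,t}'(x)\mathfrak F(x,t)\,dx=2jt^{j/2}\int_0^\pi\sin(j\theta)\mathfrak F(\sqrt te^{i\theta})\,d\theta=-\sqrt{\pi j}\,Y_j(t).
\end{equation*}
For each $t$ the $Q'_{j,t}$ form a basis of the polynomials. Thus the convergence in Definition \ref{DefinitionConvergence} is equivalent to the joint convergence of the $Z_j(t)$ to the $Y_j(t)$, in distribution and in moments.

Now take $A=M^{\cc}$. By the binomial theorem,
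\begin{equation*}
x^k-\sum_{j=1}^k\binom k{\frac{k-j}2}t^{\frac{k-j}2}Q_{j,t}(x)
\end{equation*}
does not depend on $x$. We apply Lemma \ref{LemmaExpansion} with $m=\lfloor nt\rfloor$ and divide by $n^{k/2}$. Since $\|C_j(m)\|_p=O(m^{j/2})$ by Lemma \ref{LemmaHyper}, we may replace $m/n$ by $t$. We obtain
\begin{equation*}
\bigg\|\sum_{j=1}^k\binom k{\frac{k-j}2}t^{\frac{k-j}2}\sqrt j\,\big(Z_j(t)-\sigma_jS_j(t)\big)\bigg\|_p\leq n^{-1/2+o(1)},
\end{equation*}
uniformly for bounded $t$. By induction on $k$, for all $T,p<\infty$,
\begin{equation}\label{EqModes}
\sup_{0\leq t\leq T}\big\|Z_k(t)-\sigma_kS_k(t)\big\|_p\leq n^{-1/2+o(1)}.
\end{equation}
By Lemma \ref{LemmaCLT}, the $Z_j(t)$ converge jointly to the $\sigma_jW_j(t)$, in distribution and in moments. These are the modes of $\mathfrak C_{\cc}$, because $\sigma_j^2c_j^0=c_j$.
\end{proof}

\begin{remark}\label{RemarkIndependent}
Consider $n\times n$ Hermitian matrices with independent centered entries, not necessarily identically distributed. Assume that the moments of each order are uniformly bounded and that $n^{-2}\sum_{u,v}\E|X_{u,v}|^2\to1$. The matrices $\Sigma=(\E|X_{u,v}|^2)$ and $\Theta=(\E[X_{u,v}^2])$ are Hermitian, and the largest eigenvalue of $\Sigma$ is at least $(1-o(1))n$. Hence
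\begin{equation*}
\Var C_4(n)=4\big(\tr\Sigma^4+\tr\Theta^4\big)+O(n^3)\geq(4-o(1))n^4.
\end{equation*}
A closed walk of length at most $4$ is uncorrelated with $C_4(n)$ unless it is a cycle of length $4$. So $Z_4(1)-S_4(1)$ is orthogonal to $S_4(1)$, and $\liminf\Var Z_4(1)\geq1$. No field $\mathfrak C_{\cc}$ with $c_4<1$ arises from such matrices.
\end{remark}

\section{Proof of Theorem \ref{Theorem2}}\label{section3}

In this section $Z_j(t)$ is the function on $n\times n$ Hermitian matrices defined above, centered with respect to $\PP_n$. Norms and expectations of functions of the matrix refer to $\PP_n$ unless another measure is indicated. We treat the two implications separately, beginning with the short one.

\begin{proof}[Proof of Theorem \ref{Theorem2}, $(1)\Rightarrow(2)$]
The function $Z_j(t)$ is a sum of monomials, each involving at most $\wt(j)$ of the entries on or above the diagonal. For $j=2$ this holds because $\tr M_m^2=\sum_{u,v}|X_{u,v}|^2$. So if $\wt(j)\leq d$, then $Z_j(t)$ is also centered under $\QQ_n$. If $\sum_q\wt(j_q)\leq d$, then $\prod_qZ_{j_q}(t_q)$ has the same expectation under $\QQ_n$ and $\PP_n$. We let $n\to\infty$ and apply Theorem \ref{TheoremModel} with $\cc=\cc^0$.
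\end{proof}

The converse needs three lemmas. The first replaces the entries by variables with finitely many values. This will let us apply Lemma \ref{LemmaHyper} to all functions of $d$ variables.

\begin{lemma}\label{LemmaDiscrete}
For every integer $N\geq2$ and every $\varepsilon>0$ there is an admissible triple $\phi$ taking finitely many values such that
\begin{equation*}
\limsup_{n\to\infty}\ \sup_{0\leq t\leq1}\big\|Z_j(t)-S_j^\phi(t)\big\|_N<\varepsilon\quad\text{for all }j\leq N.
\end{equation*}
\end{lemma}

\begin{proof}
Approximate the standard triple in $L^2$ by centered functions with finitely many values. Rescale the first two so that their variances are $a$ and $b-1$, taking the zero function when the required variance is zero. View the third as an $\R^2$-valued function, and multiply it by a matrix close to the identity so that its covariance matrix is half the identity. For any $\delta>0$ this gives an admissible $\phi$ whose components are within $\delta$ of the standard ones in $L^2$.

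By telescoping, corresponding terms of $C_j^\phi$ and $C_j$ differ by at most $j\delta$ in $L^2$. The differences attached to distinct graphs are orthogonal. So $\|S_j^\phi(t)-S_j(t)\|_2=O(\delta)$, uniformly in $n$ and $t\leq1$. Lemma \ref{LemmaCLT}, applied along convergent sequences of levels, gives
\begin{equation*}
\limsup_{n\to\infty}\ \sup_{0\leq t\leq1}\|S_j^\phi(t)-S_j(t)\|_{2N}\leq2\|W_j(1)\|_{2N},
\end{equation*}
and this bound does not depend on $\phi$. Interpolation between $L^2$ and $L^{2N}$ makes the $L^N$ distance small when $\delta$ is small. We conclude by (\ref{EqModes}) with $\cc=\cc^0$.
\end{proof}

The second lemma approximates a law by bounded densities while preserving finitely many moments. We write $\dist_p$ for the $p$-Wasserstein distance with respect to the maximum norm, and we apply it to random vectors through their laws. Recall that convergence in $\dist_p$ for every $p<\infty$ is equivalent to weak convergence together with convergence of all moments.

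\begin{lemma}\label{LemmaDensity}
Let $I$ be a finite set, $\gamma$ the standard Gaussian measure on $\R^I$, and $\mathcal A$ a finite set of multi-indices containing $0$. Let $\nu$ be a probability measure with all moments finite, such that $\int x^\alpha d\nu=\int x^\alpha d\gamma$ for $\alpha\in\mathcal A$. For every $p\geq1$ and $\varepsilon>0$ there is a continuous function $f$ with $0<\inf f\leq\sup f<\infty$ such that $\dist_p(f\gamma,\nu)<\varepsilon$ and
\begin{equation}\label{EqMoments}
\int x^\alpha f\,d\gamma=\int x^\alpha d\gamma\quad\text{for all }\alpha\in\mathcal A.
\end{equation}
\end{lemma}

\begin{proof}
For large $i$, condition $\nu$ on the ball of radius $i$ and convolve it with a continuous probability density supported in the ball of radius $1/i$. The resulting measures $\nu_i=g_i\gamma$ converge to $\nu$ weakly and with all moments, and each $g_i\geq0$ is continuous with compact support. Since monomials are linearly independent, there are continuous compactly supported functions $u_\alpha$ with $\int x^{\alpha'}u_\alpha\,d\gamma=\mathbf 1(\alpha=\alpha')$ for $\alpha,\alpha'\in\mathcal A$. For $0<\delta<1$ put
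\begin{equation*}
f=\delta+(1-\delta)\Big(g_i+\sum_{\alpha\in\mathcal A}u_\alpha\int x^\alpha d(\nu-\nu_i)\Big).
\end{equation*}
This function is bounded and continuous, and it satisfies (\ref{EqMoments}). The sum over $\alpha$ tends to $0$ uniformly as $i\to\infty$, so $f\geq\delta/2$ for large $i$. If we let $i\to\infty$ and then $\delta\to0$, the measure $f\gamma$ converges to $\nu$ weakly and with all moments.
\end{proof}

We now fix $N\geq2$ and the grid $s_l=l/N$, $0\leq l\leq N$. Let $I$ be the set of pairs $(j,l)$ with $1\leq j,l\leq N$ and $c_j^0>0$. For a family $y=(y_j(t))$, with the convention $y_j(0)=0$, define $\Delta y\in\R^I$ by
\begin{equation*}
(\Delta y)_{j,l}:=\frac{y_j(s_l)-y_j(s_{l-1})}{\sqrt{c_j^0\,(s_l^j-s_{l-1}^j)}}.
\end{equation*}
Then $\Delta W$ has law $\gamma$. For a multi-index $\alpha$ let $\wt(\alpha)=\sum_{j,l}\alpha_{j,l}\wt(j)$, and take
\begin{equation*}
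\mathcal A:=\{\alpha:\wt(\alpha)\leq d\}.
\end{equation*}
The third lemma turns the moment condition into exact $d$-wise independence.

\begin{lemma}\label{LemmaTilt}
Let $\phi$ be an admissible triple taking finitely many values. Let $f$ be a continuous function on $\R^I$ with $0<\inf f\leq\sup f<\infty$ which satisfies (\ref{EqMoments}). Then there are functions $h_n$ with $\|h_n\|_\infty\to0$ such that, for all large $n$, the measure $\big(f(\Delta S^\phi)-h_n\big)\PP_n$ is a $d$-wise independent version of $\PP_n$.
\end{lemma}

\begin{proof}
Put $\xi_e=\phi_1(X_e)$ for a diagonal entry and $\xi_e=(\phi_2(X_e),\phi_3(X_e))$ for an entry above the diagonal. The variable $\Phi_n:=f(\Delta S^\phi)-1$ is a function of the independent family $\xi=(\xi_e)_e$. Let $\mathcal H_k$ be the span of the real functions of at most $k$ of the $\xi_e$. Let $\Pi_k$ be the orthogonal projection onto $\mathcal H_k\ominus\mathcal H_{k-1}$, where $\mathcal H_{-1}=\{0\}$. We first prove that
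\begin{equation}\label{EqLowDegree}
\varepsilon_n^2:=\sum_{k=0}^d\|\Pi_k\Phi_n\|_2^2\longrightarrow0.
\end{equation}

Fix $0<\rho<1$ and let $M'$ be as in Lemma \ref{LemmaCLT}. Averaging over the resampling multiplies a product of centered functions of $k$ distinct $\xi_e$ by $\rho^k$, and such products span the range of $\Pi_k$. Hence
\begin{equation*}
\E\big[\Phi_n(M)\Phi_n(M')\big]=\sum_{k\geq0}\rho^k\|\Pi_k\Phi_n\|_2^2\geq\rho^d\varepsilon_n^2.
\end{equation*}
Since $f$ is bounded and continuous, Lemma \ref{LemmaCLT} shows that the left side converges to
\begin{equation*}
\E\big[(f(\Delta W)-1)(f(\Delta W')-1)\big]=\sum_\alpha\rho^{\wt(\alpha)}\Big(\int(f-1)H_\alpha\,d\gamma\Big)^2.
\end{equation*}
Here the $H_\alpha$ are the orthonormal Hermite polynomials. The identity is Mehler's formula, which applies because the pairs $\big((\Delta W)_{j,l},(\Delta W')_{j,l}\big)$ are independent and have correlations $\rho^{\wt(j)}$. If $\alpha\in\mathcal A$, then $H_\alpha$ is a combination of monomials with exponents in $\mathcal A$, so its term vanishes by (\ref{EqMoments}). All other terms have $\wt(\alpha)\geq d+1$. Therefore
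\begin{equation*}
\limsup_{n\to\infty}\varepsilon_n^2\leq\rho\int(f-1)^2d\gamma,
\end{equation*}
and letting $\rho\to0$ proves (\ref{EqLowDegree}).

Next apply Lemma \ref{LemmaHyper} with $\mathcal V_e$ the space of all real functions of $\xi_e$. It gives a constant $\Lambda$, independent of $n$, such that $\|g\|_4\leq\Lambda\|g\|_2$ on $\mathcal H_d$. Since $\|g\|_2\leq\|g\|_1^{1/3}\|g\|_4^{2/3}$, we get $\|g\|_2\leq\Lambda^2\|g\|_1$, and so
\begin{equation*}
|\E[\Phi_ng]|\leq\varepsilon_n\|g\|_2\leq\Lambda^2\varepsilon_n\|g\|_1\quad\text{for all }g\in\mathcal H_d.
\end{equation*}
By the Hahn--Banach theorem there is a real function $h_n$ of $\xi$ with $\|h_n\|_\infty\leq\Lambda^2\varepsilon_n$ and $\E[h_ng]=\E[\Phi_ng]$ for all $g\in\mathcal H_d$.

The function $\Psi_n:=f(\Delta S^\phi)-h_n$ is positive for large $n$, and $\E[\Psi_ng]=\E[g]$ for $g\in\mathcal H_d$. In particular it is a probability density. If $g$ is any bounded real function of at most $d$ entries $X_e$, then $\E[g\mid\xi]\in\mathcal H_d$ by independence. Thus $\E[\Psi_ng]=\E\big[\Psi_n\E[g\mid\xi]\big]=\E[g]$, as required.
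\end{proof}

\begin{proof}[Proof of Theorem \ref{Theorem2}, $(2)\Rightarrow(1)$]
We first keep $N$ fixed. For a family $y$ let $\Gamma y=(y_j(s_l))_{1\leq j,l\leq N}$ be its vector of grid values. Let $\hat y_j$ be the function which agrees with $y_j$ on the grid and is affine in $t^j$ between consecutive grid points. If $c_j^0=0$, then $j\leq2$, and $S_j^\phi(t)$ and $Y_j(t)$ vanish almost surely. For $Y_j$ this follows from (2), since $d\geq2$. Hence one and the same linear map sends $\Delta S^\phi$ to $\Gamma S^\phi$ and $\Delta Y$ to $\Gamma Y$.

By (2), the law $\nu$ of $\Delta Y$ satisfies the hypothesis of Lemma \ref{LemmaDensity}. We choose $f$ from that lemma so that the image of $f\gamma$ under this linear map is within $1/N$ of the law of $\Gamma Y$ in $\dist_N$. We then choose $K=K(N)$ with $2/K\leq f\leq K/2$, and after that we choose $\phi$ from Lemma \ref{LemmaDiscrete} with $\varepsilon=1/(KN)$. Let $\QQ_{n,N}$ be the $d$-wise independent version of $\PP_n$ given by Lemma \ref{LemmaTilt}. For large $n$ its density lies between $1/K$ and $K$. We claim that for all large $n$ and all positive integers $j,p\leq N$,
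\begin{align}
\sup_{0\leq t\leq1}\big\|Z_j(t)-S_j^\phi(t)\big\|_{L^p(\QQ_{n,N})}&\leq\frac1N,\label{EqA}\\
\sup_{0\leq t\leq1}\big\|S_j^\phi(t)-\hat S_j^\phi(t)\big\|_{L^p(\QQ_{n,N})}&\leq\sqrt{\frac{pjc_j^0}N}+\frac1N,\label{EqB}\\
\dist_p\big(\Gamma S^\phi,\Gamma Y\big)&\leq\frac2N,\label{EqC}
\end{align}
where the law of $\Gamma S^\phi$ is taken under $\QQ_{n,N}$.

The bound (\ref{EqA}) follows from the choice of $\phi$ and the bound on the density. For the other two, let $t^{(n)}\to t$ and let $g$ be a continuous function of polynomial growth. Lemma \ref{LemmaCLT} and $\|h_n\|_\infty\to0$ give
\begin{equation}\label{EqTilted}
\E_{\QQ_{n,N}}\big[g\big(\Delta S^\phi,S_j^\phi(t^{(n)})\big)\big]\longrightarrow\E\big[f(\Delta W)\,g\big(\Delta W,W_j(t)\big)\big].
\end{equation}
In particular the law of $\Delta S^\phi$ converges to $f\gamma$ in $\dist_N$, which proves (\ref{EqC}). The variable $W_j(t)-\hat W_j(t)$ is a value of a Brownian bridge. It is centered, Gaussian and independent of $\Delta W$, with variance at most $c_j^0\max_l(s_l^j-s_{l-1}^j)\leq jc_j^0/N$. So (\ref{EqTilted}) gives
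\begin{equation*}
\big\|S_j^\phi(t^{(n)})-\hat S_j^\phi(t^{(n)})\big\|_{L^p(\QQ_{n,N})}\longrightarrow\big\|W_j(t)-\hat W_j(t)\big\|_p\leq\sqrt{pjc_j^0/N}.
\end{equation*}
Since $[0,1]$ is compact, this proves (\ref{EqB}).

We now let $N$ grow with $n$. Choose $n_2<n_3<\cdots$ such that for $n\geq n_N$ all the properties above hold and $K_n\geq K(N)$. Put $\QQ_n=\QQ_{n,N}$ for $n_N\leq n<n_{N+1}$, and $\QQ_n=\PP_n$ for $n<n_2$. These are $d$-wise independent versions of $\PP_n$ with densities between $K_n^{-1}$ and $K_n$.

Fix $p$ and pairs $(j_1,t_1),\dots,(j_r,t_r)$. By (\ref{EqA}) and (\ref{EqB}), the vectors $(Z_{j_q}(t_q))_q$ and $(\hat S^\phi_{j_q}(t_q))_q$ differ by $o(1)$ in $L^p(\QQ_n)$. The map $\Gamma y\mapsto(\hat y_{j_q}(t_q))_q$ is $1$-Lipschitz for the maximum norms. So by (\ref{EqC}) the second vector is within $o(1)$ of $(\hat Y_{j_q}(t_q))_q$ in $\dist_p$. Finally, $\hat Y_{j_q}(t_q)\to Y_{j_q}(t_q)$ in $L^p$ as $N\to\infty$, because $\mathfrak F$ is regular.

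Hence under $\QQ_n$ the $Z_j(t)$ converge jointly to the $Y_j(t)$, in distribution and in moments. In particular $\E_{\QQ_n}[Z_j(t)]\to\E[Y_j(t)]=0$, so centering with respect to $\QQ_n$ in place of $\PP_n$ does not change the limit. As shown in the proof of Theorem \ref{TheoremModel}, this is the convergence of the height fluctuations to $\mathfrak F$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorollaryGaussian}]
By Wick's formula, a joint moment of total weight at most $d$ of a centered Gaussian field is determined by the covariances with $\wt(j)+\wt(k)\leq d$. This proves item (1). Item (2) follows because $\mathfrak C_{\cc}$ is regular and has independent modes.

For item (3), suppose that $d_n\to\infty$. Then each joint moment of the $Z_j(t)$ is eventually the same under $\QQ_n$ as under $\PP_n$, and the Gaussian limit is determined by its moments. Otherwise $d_n\leq d$ along a subsequence, for some $d\geq2$. Along this subsequence we use the versions given by item (2) for the sequence obtained from $\cc^0$ by setting $c_{d+1}=0$, and elsewhere we use $\PP_n$. The height fluctuations then do not converge to $\mathfrak C_{a,b}$.
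\end{proof}

\end{document}
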